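# Every Non-Trivial Unfair Noisy Channel Yields Oblivious Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider two mistrustful parties joined by a channel that flips each bit with probability up to $\delta$. The channel is unfair: a cheating party can secretly lower the error rate to $\gamma$. Damgård, Kilian and Salvail (1999) showed that this channel is useless for two-party cryptography if $\delta\ge 2\gamma(1-\gamma)$. They left open whether it yields oblivious transfer in all other cases. We prove that it does. In our protocol, the honest receiver acts as a specialist classifier, who nearly always abstains and is otherwise almost certain. We then let the confidence of a passive cheater vary between transmissions, independently of the noise, and find the exact threshold for all confidence distributions. At a given accuracy, generalists are the weakest cheaters and specialists the strongest. Finally, we show that varying confidences produce channels that do not yield oblivious transfer, although noiseless communication cannot imitate them.

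## 1 Introduction

Suppose Alice holds two secret bits and Bob wants one of them. Alice must not learn which one he takes, and Bob must not learn the other. This task, *oblivious transfer*, suffices for all secure two-party computation (Kilian, 1988). Against unbounded adversaries it is impossible with noiseless communication, but possible over a channel with a known error rate (Crépeau and Kilian, 1988). Let us say that their channel delivers 62.5% of the bits correctly, while a cheater with better equipment can guess the bit at the other end 74% of the time. **How much more accurate than the honest parties may a cheater be before oblivious transfer becomes impossible? And does the answer depend only on the cheater's accuracy?**

One limit is easy to see. If Alice and Bob each flip a noiselessly transmitted bit with probability $\gamma$, they create a channel with error rate $2\gamma(1-\gamma)$, and each of them can undo their own flip. Such a channel offers nothing beyond noiseless communication and is called *trivial*. In the example, this happens at a cheating accuracy of 75%.

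Damgård, Kilian and Salvail (1999) introduced the unfair noisy channel and proved that it yields bit commitment whenever $\delta<2\gamma(1-\gamma)$. They obtained oblivious transfer on only part of that range. Further constructions are due to Damgård, Fehr, Morozov and Salvail (2004) and Wullschleger (2009). The *elastic* channel, on which only the receiver can gain by cheating, was introduced by Khurana, Maji and Sahai (2016) and settled by Cascudo et al. (2016). To our knowledge, the original question, in which either party can gain, has remained open.

We use an idea from ensemble classification. Meyen et al. (2021) describe a classifier by the distribution of its confidences and compare classifiers through convex scores. They show that *specialists*, which are certain on some inputs and guess on the rest, are worth more than equally accurate *generalists*, whose confidence is constant. **Our contribution** is to close the gap for unfair noisy channels with this distinction (Section 4). The cheater is a generalist. The honest receiver is less accurate, but he can turn himself into a specialist without revealing on which inputs he is confident.

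The same idea applies to the cheaters. A single convex score of their confidence distributions decides whether oblivious transfer is possible, and their accuracy does not (Section 5). In the example, specialist cheaters already prevent it at an accuracy of 70%.

## 2 Setup, notation, and background

### 2.1 Cheaters and their confidences

Alice and Bob have private randomness and can communicate noiselessly. In addition, Alice can send $X\in\{-1,1\}$ through a channel, and Bob then receives $Y=XN$. The noise $N\in\{-1,1\}$ has mean $\rho=1-2\delta\in(0,1)$.

We treat a cheater as a calibrated classifier whose true label is $N$. It outputs a prediction $R\in\{-1,1\}$ and a confidence $(1+G)/2$. We call $G\in[0,1]$ the *margin*.

**Definition 1 (Unfair channel).** *In each use, a cheating party observes a pair $(R,G)$ such that $\mathbb E[N\mid R,G]=RG$ and $G$ is independent of $N$. The triple $(N,R,G)$ is drawn afresh for each use, independently of the input. We write $(R_A,G_A)$ for Alice's pair and $(R_B,G_B)$ for Bob's.*

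These conditions give $\mathbb E[RG\mid G]=\rho$. Hence $G\ge\rho$, and the law of $G$ determines that of $(N,R,G)$. Every law on $[\rho,1]$ occurs: given $G$, take $N=RN'$ for independent signs $R$ and $N'$ with means $\rho/G$ and $G$. A cheater's **accuracy** and **quadratic score** are

$$\mathrm{acc}=\frac{1+\mathbb E G}{2},\qquad s=\mathbb E\,G^2 .$$

A cheater with constant margin is a **generalist**. The case $G_A=G_B=1-2\gamma$ is the $(\gamma,\delta)$-PassiveUNC of Damgård et al. (1999). In their active version, the $(\gamma,\delta)$-UNC, the adversary secretly chooses the error rate of each use from $[\gamma,\delta]$ and may deviate from the protocol.

### 2.2 Oblivious transfer

A *passive* cheater follows the protocol. Its view consists of its inputs, its randomness, everything it receives, and its side information. At most one party cheats, and cheaters are computationally unbounded. Distances between distributions are in total variation.

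**Definition 2 (Oblivious transfer).** *Alice has inputs $m_0,m_1\in\{0,1\}$ and Bob has input $c\in\{0,1\}$. A protocol has error at most $\varepsilon$ if, for all inputs,*

1. *Bob outputs $m_c$ with probability at least $1-\varepsilon$;*
2. *flipping $c$ changes the law of Alice's view by at most $\varepsilon$;*
3. *flipping $m_{1-c}$ changes the law of Bob's view by at most $\varepsilon$.*

This gives the usual simulation-based security against passive cheaters, with error $O(\varepsilon)$. The simulator runs the protocol with a dummy value for the input it does not know.

## 3 Voting over repeated transmissions

This section explains the protocol for two generalists with margin $g=1-2\gamma$. The condition $\delta<2\gamma(1-\gamma)$ then reads $g^2<\rho$.

### 3.1 Traditional approach: majority vote

If Alice sends a bit $n$ times, Bob holds an ensemble of $n$ votes with margin $\rho$. Their majority becomes reliable when $n$ is of order $1/\rho^2$. A cheating Bob needs only about $1/g^2$ votes. Thus, whenever the honest receiver learns a typical bit, so does the cheater.

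### 3.2 Modification: abstain unless the vote is unanimous

Now let Bob use his local confidence. A unanimous vote is wrong with probability at most $\exp(-2n\rho)$. On this rare event, about $1/\rho$ votes are enough. We therefore want

$$1/\rho\ \ll\ n\ \ll\ 1/g^2 .$$

In this window, Bob knows Alice's bit in a unanimous block, while even a cheating Bob knows almost nothing about the bit in a typical block. Moreover, **a cheating Alice cannot tell which block was unanimous.** Each of her $n$ observations has margin $g$ about Bob's vote, so she too would need about $1/g^2$ of them.

If $g^2$ is only slightly below $\rho$, the parties first take products of $k$ transmitted bits. This replaces $(\rho,g)$ by $(\rho^k,g^k)$ and makes the window as wide as we like.

Both steps have precedents. Keeping only unanimous blocks goes back to Crépeau and Kilian (1988) and Maurer (1993). Khurana et al. (2016) set the honest receiver's best outputs against a cheating receiver's average ones. Parities followed by repetition are used in the polarization lemma of Sahai and Vadhan (2003). What we add is that their combination also defeats the cheating sender, all the way to the trivial boundary.

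## 4 The quadratic score determines whether oblivious transfer is possible

**Theorem 3 (Exact threshold).** *Consider an unfair channel with mean noise $\rho\in(0,1)$ whose cheaters have quadratic scores $s_A$ and $s_B$.*

*(a) If $s_As_B<\rho^2$, then for every $\kappa\ge1$ there is a protocol for oblivious transfer with error at most $2^{-\kappa}$ that uses the channel $O(\kappa^4)$ times. The implied constant depends on the channel.*

*(b) If $s_As_B\ge\rho^2$, then every protocol has error greater than $1/10$, however often it uses the channel.*

The proof is in the Supplementary Material, Sections B–D. Part (a) follows the outline above. For part (b), we show that a generalist is the least informative cheater with a given quadratic score, under every prior on the noise. A secure protocol therefore remains secure, with a larger error, when both cheaters are replaced by generalists. After this replacement the channel is trivial.

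For active cheaters we use the compiler theorem of Damgård et al. (2004):

> Let $(\gamma,\delta)$ be non-trivial. Any protocol that realizes oblivious transfer from the $(\gamma,\delta)$-PassiveUNC with statistical security against passive adversaries can be transformed, with polynomial overhead, into one that realizes it from the $(\gamma,\delta)$-UNC with statistical security against active adversaries.

**Theorem 4 (Every non-trivial unfair noisy channel yields oblivious transfer).** *Let $0<\gamma\le\delta<1/2$. The $(\gamma,\delta)$-UNC yields oblivious transfer with statistical security against active adversaries if and only if*

$$\delta<2\gamma(1-\gamma).$$

*In that case, the protocol runs in time polynomial in the security parameter.*

*Proof.* The PassiveUNC has $s_A=s_B=(1-2\gamma)^2$, and $(1-2\gamma)^2<1-2\delta$ is the displayed condition. Here the protocol of Theorem 3(a) needs only fair coins and polynomial time, so the compiler applies. The converse is due to Damgård et al. (1999). ∎

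In our example, $\rho=1/4$, so oblivious transfer is possible for every cheating accuracy below 75%. A passive elastic channel has $G_A=\rho$. For it, the condition of Theorem 3 becomes $s_B<1$, in agreement with Cascudo et al. (2016).

The protocol needs very little of Definition 1. A **source** supplies independent copies of a tuple $(X,Y,A,B)$, where $X$ is a function of $A$ and $Y$ is a function of $B$. The honest parties receive $X$ and $Y$. A cheating Alice sees $A$, and a cheating Bob sees $B$.

**Proposition 5 (Arbitrary side information).** *Suppose that square-integrable real functions $u(X)$ and $v(Y)$ satisfy*

$$\operatorname{Cov}(u,v)^2>\operatorname{Var}\big(\mathbb E[u\mid B]\big)\,\operatorname{Var}\big(\mathbb E[v\mid A]\big).\tag{1}$$

*Then $O(\kappa^4)$ samples of the source yield oblivious transfer with error at most $2^{-\kappa}$.*

For instance, let $Y=X+Z_1+Z_2$ with independent centered Gaussians of positive variances $P,\sigma_1^2,\sigma_2^2$, and let a cheater learn $Z_2$. This is a passive version of the channel that Budkuley et al. (2023) study for commitment. With $u=X$ and $v=Y$, condition (1) reads

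$$P^2>\frac{P^2}{P+\sigma_1^2}\,(P+\sigma_2^2).$$

It holds exactly when $\sigma_2<\sigma_1$, at every signal power.

## 5 Specialists are the strongest cheaters

### 5.1 Accuracy does not determine the threshold

We call a cheater a **specialist** if $G\in\{\rho,1\}$. In each use, a specialist learns either the exact noise or nothing beyond what an honest party knows.

**Proposition 6 (Generalists and specialists bound the threshold).** *Let both cheaters have accuracy $(1+g)/2$. If $g<2\rho/(1+\rho)$, oblivious transfer is possible for all confidence distributions. If $g\ge\sqrt\rho$, it is possible for none. In between, it is possible against generalists and impossible against specialists.*

The proof is in Section E. In our example, the two limits are 70% and 75%. At an accuracy of 74%, Alice and Bob can defeat generalists but not specialists.

### 5.2 Non-trivial channels without oblivious transfer

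For generalists, a channel either is trivial or yields oblivious transfer. This dichotomy fails when confidences vary. In the next definition, $M$ stands for the transcript of a noiseless protocol that imitates the channel.

**Definition 7 (Trivial channel).** *Let $X$ be uniform and $Y=XN$. The channel is trivial if there is a random variable $M$ with two properties. First, $X$ and $Y$ are independent given $M$. Second, either cheater can use its view and private randomness to generate a variable that has the same joint law with $(X,Y)$ as $M$.*

**Proposition 8 (Varying confidences break the dichotomy).** *Let both cheaters have margin distributed as $G$, with quadratic score $s$. If*

$$0\le s-\rho<\tfrac19\operatorname{Var}(G^2),$$

*then the channel is not trivial, and yet it does not yield oblivious transfer.*

The proof is also in Section E. The specialists of accuracy 70% in our example are such a case. They learn the noise in one fifth of the uses, which gives $s=\rho=1/4$.

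## 6 Discussion

On unfair noisy channels, oblivious transfer is possible on exactly the same range as bit commitment. The honest receiver does not need to match the cheater's accuracy. It suffices that he is occasionally almost certain and that the sender cannot tell when.

These are feasibility results. Unanimous blocks are rare, so the constants in our protocol are very large, and we have not determined the best rate. Active security is established only for the original $(\gamma,\delta)$-UNC. If a cheater's confidence depends on the noise, Proposition 5 still gives a sufficient condition, but we do not claim that it is necessary.

---

# Supplementary Material

## A Advantage and information

For a bit $T\in\{0,1\}$ and a random variable $U$, put

$$\operatorname{adv}(T\mid U)=\mathbb E\,\big|\mathbb E[(-1)^T\mid U]\big|.$$

This is the distance between the laws of $(T,U)$ and $(T\oplus1,U)$. For uniform $T$, it is also the distance between the two conditional laws of $U$. Processing $U$ cannot increase it. We use three standard facts, with information measured in nats.

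**(F1)** If $(T_1,U_1)$ and $(T_2,U_2)$ are independent, then
$$\operatorname{adv}(T_1\oplus T_2\mid U_1,U_2)=\operatorname{adv}(T_1\mid U_1)\operatorname{adv}(T_2\mid U_2).$$

**(F2)** If $Q$ has density $1+h$ with respect to $P$, then $Q^{\otimes n}$ and $P^{\otimes n}$ have distance at most $\sqrt{n\,\mathbb E_Ph^2/2}$. This follows from Pinsker's inequality and $D(Q\|P)\le\mathbb E_Ph^2$.

**(F3)** For uniform $T$,
$$\tfrac12\operatorname{adv}(T\mid U)^2\le I(T;U)\le\operatorname{adv}(T\mid U)\ln2 .$$
Indeed, the information of an output with margin $z$ lies between $z^2/2$ and $z\ln 2$. Average over outputs and apply Jensen's inequality.

## B From a source to a weak triple

We build oblivious transfer from multiplication triples in the sense of Beaver (1991). Their defects are measured as in Wullschleger (2007).

**Definition S1 ($\eta$-triple).** *Alice holds bits $(x,a)$ and has view $U$. Bob holds bits $(y,b)$ and has view $V$. Put $e=a\oplus b\oplus xy$. This is an $\eta$-triple if*

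$$\Pr(e=1)\le\eta,\qquad \operatorname{adv}(y\mid U,e)\le\eta,\qquad \operatorname{adv}(x\mid V,e)\le\eta .$$

**Lemma S2 (Unanimous votes give a triple).** *Assume (1). There is a procedure that uses a fixed number of samples and publicly announces success with probability $p>0$. Conditioned on success, its output is a $\frac1{72}$-triple.*

*Proof.* **(1) Reduction to bits.** Both sides of (1) are continuous in $u,v\in L^2$, so we may take $u$ and $v$ bounded. Center them and choose their signs so that the covariance is positive. Both variances in (1) are positive, because

$$\operatorname{Cov}(u,v)=\operatorname{Cov}(\mathbb E[u\mid B],v)=\operatorname{Cov}(u,\mathbb E[v\mid A]).$$

Multiply $u$ and $v$ by positive constants so that $|u|,|v|\le1$ and the two variances have a common value $s$. This preserves (1), so $r:=\mathbb E[uv]>s$.

Alice privately draws a sign with conditional mean $u(X)$, and Bob draws one with conditional mean $v(Y)$. Each multiplies the signs obtained from $k$ samples, where $k$ satisfies $(s/r)^k\le10^{-5}$. Call the products $\xi$ and $\zeta$. From now on, $A$ and $B$ denote the views of this *compound sample*, including the private randomness. By independence,

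$$\mathbb E[\xi\zeta]=r^k,\qquad \mathbb E\big(\mathbb E[\zeta\mid A]^2\big)=\mathbb E\big(\mathbb E[\xi\mid B]^2\big)=s^k .$$

Put $n=\lceil3/r^k\rceil\le4/r^k$. Then

$$\exp(-2nr^k)<0.003,\qquad \sqrt{2ns^k}<0.009.\tag{S1}$$

**(2) The procedure.** Take two blocks $j\in\{0,1\}$ of $n$ compound samples each.

1. Alice draws independent uniform bits $t_0,t_1$ and sends all signs $W_{j,i}=(-1)^{t_j}\xi_{j,i}$.
2. Bob draws a uniform bit $y$ and computes the $n$ votes $W_{y,i}\zeta_{y,i}$. If they agree, he announces success and writes their common value as $(-1)^b$.
3. Alice sets $x=t_0\oplus t_1$ and $a=t_0$.

Since $t_y=a\oplus xy$, we have $e=b\oplus t_y$.

**(3) Correctness.** Success means that the products $\xi_{y,i}\zeta_{y,i}$ are all $+1$, in which case $e=0$, or all $-1$, in which case $e=1$. These events have probabilities $((1\pm r^k)/2)^n$, whatever the values of $y,t_0,t_1$. Thus $p>0$.

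For the rest of the proof, condition on success. Then $y$ is uniform and independent of $e$, and

$$\Pr(e=1)\le\Big(\frac{1-r^k}{1+r^k}\Big)^n\le\exp(-2nr^k)<0.003 .$$

**(4) A cheating Alice.** Her view consists of $t_0,t_1$ and the $2n$ views $A_{j,i}$. Condition on $y$ and on $e=0$. These variables remain independent, and only the views in block $y$ change their law. By Bayes' rule, each of them has density

$$\frac{\Pr(\xi\zeta=1\mid A)}{\Pr(\xi\zeta=1)}=\frac{1+\xi\,\mathbb E[\zeta\mid A]}{1+r^k}$$

with respect to its original law. This density has variance at most $s^k$. By (F2), for either value of $y$, Alice's view is within $\sqrt{ns^k/2}$ of the same unconditioned law. Hence

$$\operatorname{adv}(y\mid U,e)\le\sqrt{2ns^k}+\Pr(e=1)<0.012 .$$

**(5) A cheating Bob.** Condition on $y$, and put $t=t_{1-y}$. Block $1-y$ and its bit $t$ are independent of block $y$, of $t_y$, and of $e$. They are unaffected by the conditioning on success.

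Given $t$, the $n$ pairs $(W,B)$ that Bob sees in this block are independent. Each has density

$$1+(-1)^t\,W\,\mathbb E[\xi\mid B]$$

with respect to the product of a uniform sign and the law of $B$. This density has variance $s^k$. By (F2) and the triangle inequality, Bob's advantage on $t$ is at most $\sqrt{2ns^k}$. Since $x=t\oplus t_y$, (F1) gives $\operatorname{adv}(x\mid V,e)<0.009$.

All three bounds are below $1/72$. ∎

## C From weak triples to oblivious transfer

A triple lets the parties multiply bits $x'$ and $y'$ of their own choice. Alice sends $d=x'\oplus x$ and Bob sends $d'=y'\oplus y$. Their shares $a'=a\oplus x'd'$ and $b'=b\oplus dy$ then satisfy

$$a'\oplus b'=x'y'\oplus e.\tag{S2}$$

The next lemma combines the standard reductions of Damgård et al. (1999) and Wullschleger (2007). We include a proof to keep the argument self-contained.

**Lemma S3 (Amplification).** *Twelve independent $\eta$-triples yield one $36\eta^2$-triple.*

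*Proof.* Alice draws uniform bits $x_1,x_2$, and Bob draws uniform bits $y_1,y_2$, all independently. They compute each of the four products $x_iy_j$ three times by (S2). This gives shares with

$$a_{ijl}\oplus b_{ijl}=x_iy_j\oplus e_{ijl},\qquad l=1,2,3.$$

Alice sends $a_{ij1}\oplus a_{ijl}$ for $l=2,3$. Bob lets $b_{ij}$ be the majority of the three bits $b_{ijl}\oplus a_{ij1}\oplus a_{ijl}$. They output

$$x=x_1\oplus x_2,\quad y=y_1\oplus y_2,\quad a=\bigoplus_{i,j}a_{ij1},\quad b=\bigoplus_{i,j}b_{ij}.$$

The new error is $e=\bigoplus_{i,j}\operatorname{maj}(e_{ij1},e_{ij2},e_{ij3})$. Hence $\Pr(e=1)\le12\eta^2$.

Let $U_j^*$ collect $(U_{ijl},e_{ijl},d'_{ijl})$ over the six triples used with $y_j$. Given $y_j$, these six components are independent. Flipping $y_j$ changes the law of each by at most $\eta$. Therefore $\operatorname{adv}(y_j\mid U_j^*)\le6\eta$.

Alice's view and $e$ are functions of $(x_1,x_2,U_1^*,U_2^*)$. The pairs $(x_1,x_2)$, $(y_1,U_1^*)$ and $(y_2,U_2^*)$ are independent. By (F1), her advantage on $y$ is at most $36\eta^2$.

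For Bob, group the triples by $i$ instead. The additional messages he receives are

$$a_{ij1}\oplus a_{ijl}=b_{ij1}\oplus b_{ijl}\oplus e_{ij1}\oplus e_{ijl}.$$

They are determined by his shares and the error bits, so the same argument applies. ∎

**Proof of Proposition 5.** Put $\ell=\lceil\log_2(\kappa+1)\rceil$ and $L=12^\ell=O(\kappa^4)$. Run the procedure of Lemma S2 independently $\lceil(2L+8(\kappa+1))/p\rceil$ times. By the Chernoff bound, fewer than $L$ runs succeed with probability at most $2^{-\kappa-1}$. In that case the parties stop without using their inputs.

Otherwise, condition on the public pattern of successes. The first $L$ successful runs are independent $\frac1{72}$-triples. All other runs are independent of them and of the inputs, so we may ignore them. Each application of Lemma S3 squares the quantity $36\eta$, which starts at $1/2$. After $\ell$ levels we have one $\eta$-triple with $\eta\le2^{-\kappa-1}$.

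The parties now apply (S2) to $x'=m_0\oplus m_1$ and $y'=c$. Alice sends $a'\oplus m_0$, and Bob outputs

$$a'\oplus m_0\oplus b'=m_c\oplus e .$$

The total probability of failure is at most $2^{-\kappa}$.

Alice's view is a function of her inputs and $(U,c\oplus y)$. Flipping $c$ changes its law by at most $\eta$. Bob's last received message equals $m_c\oplus e\oplus b'$. His view is therefore a function of $c$, $m_c$ and $(V,e,m_0\oplus m_1\oplus x)$. Flipping $m_{1-c}$ changes its law by at most $\eta$. ∎

**Proof of Theorem 3(a).** Let Alice send uniform signs $X$. This gives a source with $A=(X,R_A,G_A)$ and $B=(Y,R_B,G_B)$. Each of $X$ and $Y$, taken alone, is uniform and independent of the noise and the side information. Hence

$$\mathbb E[Y\mid A]=XR_AG_A,\qquad \mathbb E[X\mid B]=YR_BG_B .$$

These have variances $s_A$ and $s_B$, while $\operatorname{Cov}(X,Y)=\rho$. Proposition 5 applies with $u=X$ and $v=Y$. If $s_A=s_B$, no rescaling or random rounding is needed in Lemma S2. ∎

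## D Impossibility at and above the threshold

We compare cheaters in the less-noisy order of Körner and Marton (1977), using the concavity criterion of van Dijk (1997). Roozbehani and Polyanskiy (2019) prove a related extremal property for symmetric channels. In secret-key agreement, this order is used for impossibility results by Gohari, Günlü and Kramer (2020) and by Pauwels, Gisin and Renner (2026).

**Lemma S4 (Generalists are least informative at a given score).** *Let $S=(R,G)$ be a cheater's side information. Let $S'$ be that of a generalist with margin $g\ge\rho$, where $g^2\le\mathbb EG^2$. Regard $S$ and $S'$ as outputs of two fixed channels with input $N$. For any joint law of a bit $T$, a variable $Z$ and the input $N$,*

$$I(T;S\mid Z)\ge I(T;S'\mid Z).$$

*Proof.* Let $P$ be the law of $S$ when $N$ has mean $\rho$, and put $D=RG-\rho$. Given $N=\pm1$, the density of $S$ with respect to $P$ is $(1\pm RG)/(1\pm\rho)$. If $N$ instead has mean $\theta\in(-1,1)$, the density of $S$ is therefore

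$$1+\lambda D,\qquad \lambda=\frac{\theta-\rho}{1-\rho^2}.$$

Let $J(\lambda)$ be $I(N;S)$ under this prior. It equals an affine function of $\lambda$ minus $\mathbb E_P[(1+\lambda D)\ln(1+\lambda D)]$. Since $\mathbb E_PD=0$, for $\lambda\ne0$ we get

$$-J''(\lambda)=\mathbb E_P\frac{D^2}{1+\lambda D}=\frac1{\lambda^2}\Big(\mathbb E_P\frac1{1+\lambda D}-1\Big).\tag{S3}$$

Put $w=1-\lambda\rho$. Then $w\pm\lambda=(1\pm\theta)/(1\pm\rho)>0$, so $w>|\lambda|$. Using $\mathbb E_P[RG\mid G]=\rho$, we find

$$\mathbb E_P\Big[\frac1{w+\lambda RG}\,\Big|\,G\Big]=\frac{w-\lambda\rho}{w^2-\lambda^2G^2}.$$

The right side is a convex, nondecreasing function of $G^2\in[0,1]$. By Jensen's inequality, its mean is at least its value at $g^2$.

Let $\tilde J$ be the function corresponding to $S'$. By (S3), and by continuity at $\lambda=0$, we have $J''\le\tilde J''$. Thus $K=J-\tilde J$ is a concave function of the prior. Continuity extends this to the two deterministic priors.

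Let $\pi_Z$ and $\pi_{Z,T}$ be the conditional laws of $N$. Since $\pi_Z=\mathbb E[\pi_{Z,T}\mid Z]$,

$$I(T;S\mid Z)-I(T;S'\mid Z)=\mathbb EK(\pi_Z)-\mathbb EK(\pi_{Z,T})\ge0 .\qquad∎$$

**Proof of Theorem 3(b).** Suppose a protocol has error at most $\varepsilon$. By adding dummy uses, we may assume that it uses the channel exactly $q$ times. Let $m_0,m_1,c$ be independent and uniform. Put

$$g_A=\sqrt{s_A},\qquad g_B=\rho/g_A .$$

Both lie in $[\rho,1]$. The hypothesis $s_As_B\ge\rho^2$ gives $g_B^2\le s_B$.

**(1) Replacing the cheaters by generalists.** Let $U$ be Alice's view without her side information $S_1,\dots,S_q$. Let $S_1',\dots,S_q'$ be side information of a generalist with margin $g_A$, generated independently from the same noise bits.

The execution does not depend on side information. Hence $S_i$ and $S_i'$ depend on all other variables only through $N_i$. Apply Lemma S4 with $T=c$ and $Z=(U,S_{<i},S'_{>i})$ for each $i$. The chain rule and (F3) give

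$$I(c;U,S_1',\dots,S_q')\le I(c;U,S_1,\dots,S_q)\le\varepsilon\ln2 .$$

By (F3) again, a generalist Alice has advantage at most $\varepsilon'=\sqrt{2\varepsilon\ln2}$ on $c$. In the same way, a generalist Bob with margin $g_B$ has advantage at most $\varepsilon'$ on $m_{1-c}$.

**(2) Removing the channel.** Replace each use of the channel as follows. Alice multiplies her input by a private sign of mean $g_B$ and sends the result noiselessly. Bob multiplies it by a private sign of mean $g_A$.

The total noise has mean $g_Ag_B=\rho$. Jointly with this noise, each party's private sign has exactly the law of that party's generalist prediction. The transcript $M$ of the new protocol is a function of either generalist's view. Therefore

$$\operatorname{adv}(c\mid M)\le\varepsilon',\qquad\operatorname{adv}(m_{1-c}\mid M,c)\le\varepsilon' .$$

**(3) The standard noiseless contradiction.** Given the transcript of a noiseless protocol, Alice's inputs and randomness are independent of Bob's. Put $\alpha_j(M)=|\mathbb E[(-1)^{m_j}\mid M]|\in[0,1]$. Correctness implies $\mathbb E\,\alpha_c(M)\ge1-2\varepsilon$. The two bounds above imply

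$$\mathbb E\,\alpha_c(M)-\mathbb E\,\alpha_{1-c}(M)\le\varepsilon',\qquad \mathbb E\,\alpha_{1-c}(M)\le\varepsilon' .$$

Hence $1-2\varepsilon\le2\sqrt{2\varepsilon\ln2}$. For $\varepsilon\le1/10$, the left side is at least $0.8$ and the right side is below $0.75$. ∎

## E Accuracy bounds and non-triviality

**Proof of Proposition 6.** Jensen's inequality and $(G-\rho)(1-G)\ge0$ give

$$g^2\le\mathbb EG^2\le(1+\rho)g-\rho .$$

The generalist attains the lower bound, and the specialist attains the upper bound. The lower bound is below $\rho$ exactly when $g<\sqrt\rho$. The upper bound is below $\rho$ exactly when $g<2\rho/(1+\rho)$. Now apply Theorem 3. ∎

**Proof of Proposition 8.** Since $s\ge\rho$, Theorem 3(b) rules out oblivious transfer. To show that the channel is not trivial, we use the score

$$\Psi(z)=z^2-z+\frac{z^3-z^4}{9}.$$

It is convex on $[-1,1]$, where $\Psi''(z)=2+(6z-12z^2)/9\ge0$.

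Suppose that $M$ is as in Definition 7. Put $\mu=\mathbb E[X\mid M]$ and $\nu=\mathbb E[Y\mid M]$. Conditional independence gives $\mathbb E[N\mid X,M]=X\nu$ and $\mathbb E[N\mid Y,M]=Y\mu$. Moreover,

$$\mathbb E\big[\Psi(X\nu)+\Psi(Y\mu)\,\big|\,M\big]=(\mu-\nu)^2\Big(1-\frac{\mu^2+\mu\nu+\nu^2}{9}\Big)\ge0 .$$

Alice can generate $(X,M)$ from her view, given which $N$ has conditional mean $R_AG_A$. Jensen's inequality therefore gives $\mathbb E\Psi(X\nu)\le\mathbb E\Psi(RG)$. Likewise, $\mathbb E\Psi(Y\mu)\le\mathbb E\Psi(RG)$. It follows that $\mathbb E\Psi(RG)\ge0$.

On the other hand, $\mathbb E[RG\mid G]=\rho$ implies $\mathbb E(RG)^3=\rho s\le s^2$. Hence

$$\mathbb E\Psi(RG)=s-\rho+\frac{\rho s-\mathbb EG^4}{9}\le s-\rho-\frac{\operatorname{Var}(G^2)}{9}<0,$$

a contradiction. ∎
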